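# Honest Collaboration in Principal-Agent Bandit Games: A Short Proof of the Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-Armed Bandits, Mechanism Design, Nash Equilibrium, Adaptive Designs

## Summary

Krishnamurthy, Agarwal, Subramanian and Nickel (2026), henceforth KASN, propose a penalty mechanism for collaborative linear bandits. Their main theorem says that honesty is a Nash equilibrium. We give a short proof and examine in which sense the statement holds.

## Contribution(s)

1. We prove the theorem for the unmodified protocols, with any number of communication events, when ignorance of the bandit parameter is modelled by the flat prior.
   **Context:** KASN do not specify how expected utility treats the unknown parameter, so this formalization is ours. The same proof gives their conclusion at each fixed parameter for non-random invertible designs, the case in which their calculation is justified.
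2. We show that, at a fixed parameter, the unrestricted statement is false.
   **Context:** Under that reading no proof at full strength exists, and neither restriction on the designs can be dropped.

## Abstract

The MonPen penalty is a polynomially decaying function divided by the standard normal density. Its expectation is therefore the integral of that function against a likelihood ratio. The ratio equals one for an honest agent, while bias or excess variance makes it grow at least exponentially along a half-line. This gives a proof of the equilibrium theorem without induction over communication events, chi-squared densities or auxiliary matrix lemmas. Under the flat prior the proof also covers reward-dependent and singular designs. At a fixed parameter, each of these admits a counterexample.

## 1 Introduction

Agents who pool bandit data are tempted to leave exploration to one another. KASN address this with an agent protocol, LsHon, and a principal protocol, MonPen, which fines an agent whose estimate disagrees with the others' recent data.

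The proof of their Theorem 1 is an induction with twelve lemmas and claims, resting on six preliminary results. It applies the Gaussian law of fixed-design least squares to arms that depend on earlier rewards (their Claim 6, used in their Equations (31) and (33)). We know of no other proof.

> **Research Question.** *Does the equilibrium have a direct proof, and does it survive the dependence of arms on rewards?*

### 1.1 Our contributions

**A. A short proof (Theorem 1).** We keep KASN's plan of separating finite from infinite expected penalties, and replace its ingredients as in Table 1. No result of theirs is used.

**B. Counterexamples (Theorem 2).** In a four-step instance, one constant reporting bias is profitable at every parameter in the unit ball. In a one-step instance, a free-rider profits from a singular design.

Table 1: Ingredients of the two proofs.

| Task | KASN | This paper |
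|---|---|---|
| Recovering honest data | Induction over events | One cancellation |
| Finding excess variance | Determinants and AM–GM | Diagonal of a semidefinite matrix |
| Expected penalty | Generalized chi-squared density | Convex log-likelihood ratio |
| Reward-dependent designs | Treated as fixed | Completing a square (flat prior) |

### 1.2 Related Work

**Strategic agents.** Cai et al. (2015) and Chen et al. (2023) check reports against other agents' data in estimation problems. Barnea et al. (2026) sustain collaboration in Bayesian bandits without payments, assuming verifiable observations. Placing large penalties where a Gaussian likelihood ratio is large goes back to Mirrlees (1999).

**Adaptive designs.** Adaptive sampling can make least squares non-Gaussian (Zhang et al., 2020), but it leaves the likelihood function unchanged. We use this classical fact; see Woodroofe (1989) and Du et al. (2025). We also use the standard exponential martingale, as in Abbasi-Yadkori et al. (2011).

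**Flat priors.** Normalizing an infinite measure by conditioning follows Rényi (1955). Ambrus & Kolb (2021) define payoffs under a flat prior differently, through sequences of proper priors.

## 2 Setting & Preliminaries

**Multi-agent linear bandit setting.** There are $M\ge2$ agents. At time $t\le T$, agent $b$ picks an arm $x_{b,t}$ from a given set $\mathcal X_t$ in the unit ball of $\mathbb R^d$. He observes $y_{b,t}=\langle\theta^*,x_{b,t}\rangle+\eta_{b,t}$, where the noises are independent $\mathcal N(0,1)$ variables. The regret of agent $a$ satisfies

$$0\le R_a(T)=\sum_{t\le T}\max_{x\in\mathcal X_t}\langle\theta^*,x-x_{a,t}\rangle\le 2T\|\theta^*\|. \tag{1}$$

His *cost*, or negative utility, is his regret plus his penalties. A set of samples $(x,y)$ has *design* $\sum xx^\top$ and *result vector* $\sum xy$.

**Strategic agent.** Let $V^s_{b,\tau}$ be the design of the arms prescribed to $b$ up to a communication event $\tau$. His actual design is $V^s_{b,\tau}+\varepsilon^V_{b,\tau}$, and his actual result vector is $B^s_{b,\tau}$.

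Following KASN's Assumption 2 and the discussion after it, an agent has no information about $\theta^*\in\mathbb R^d$ beyond the data. He may deviate by under-exploring, $\varepsilon^V\preceq0$, and by adding a bias $\varepsilon^\theta$ to his estimate. KASN take these to be constants, with $\varepsilon^V=0$ or $\varepsilon^V\prec0$. We need them constant only at the first event. Later values, and the arms, may be measurable functions of the agent's observations.

As in KASN, the all-zero strategy means following LsHon. A *deviation* is a strategy that is nonzero at some event with positive probability. This notion does not depend on $\theta^*$, because the rewards always have a positive joint density.

**Expected cost.** Fix an agent $a$ and let the others be honest. We consider two readings.

- *Fixed parameter.* Expectations are over the noise, at a given $\theta^*$.
- *Flat prior.* The parameter $\theta^*$ carries Lebesgue measure. To normalize it, let $\bar\theta$ be the least squares estimate from the other agents' samples up to the first event. Agent $a$ cannot influence $\bar\theta$. Write $\mathbb E_\rho$ for expectation conditional on $\|\bar\theta\|\le\rho$. One strategy is *strictly preferred* to another if its $\mathbb E_\rho$-cost is smaller for all large $\rho$.

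The error $\bar\theta-\theta^*$ is a fixed linear function of the noise. By translation invariance, under $\mathbb E_\rho$ it keeps its Gaussian law and $\bar\theta$ is uniform on the ball of radius $\rho$. In particular, $\mathbb E_\rho\|\theta^*\|\le\rho+O(1)$.

## 3 The Mechanism and Algorithm

Both protocols are KASN's. Their parameters are $\lambda,c_1,c_2>0$, and we write $c=c_2$. The event preceding $\tau$ is denoted $\tau'$. Initially $\tau'=0$ and all statistics vanish.

### 3.1 Agent Protocol

At event $\tau'$, agent $b$ receives statistics $V^c_{b,\tau'},\hat B^c_{b,\tau'}$ and adds them to his own, obtaining $V,B$. LsHon forms a ball of positive radius, in the norm given by $\lambda I+V$, around $(\lambda I+V)^{-1}B$. Until the next event it plays the arm with the largest possible mean reward over this ball, breaking ties deterministically.

At event $\tau$ the agent reports $\theta_{b,\tau}+\varepsilon^\theta_{b,\tau}$, where

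$$\theta_{b,\tau}=(V^s_{b,\tau}+\varepsilon^V_{b,\tau}+V^c_{b,\tau'})^\dagger\,(B^s_{b,\tau}+\hat B^c_{b,\tau'}). \tag{2}$$

### 3.2 Principal Protocol

MonPen calls an event once $\det(\lambda I+\sum_bV^s_{b,t})$ has grown by a factor of at least $1+c_1$ since the last one. Thus the samples up to $\tau'$ determine both $\tau$ and the arms prescribed until $\tau$. The principal computes

$$\hat B^s_{b,\tau}=(V^s_{b,\tau}+V^c_{b,\tau'})(\theta_{b,\tau}+\varepsilon^\theta_{b,\tau})-\hat B^c_{b,\tau'}, \tag{3}$$

and sends agent $a$ the sums $V^c_{a,\tau}=\sum_{b\ne a}V^s_{b,\tau}$ and $\hat B^c_{a,\tau}=\sum_{b\ne a}\hat B^s_{b,\tau}$.

**Statistical test.** For agent $a$ at event $\tau$, drop the subscripts on $\varepsilon$ and put

$$A=V^s_{a,\tau}+V^c_{a,\tau'},\qquad W=A+\varepsilon^V,\qquad H=V^c_{a,\tau}-V^c_{a,\tau'},\qquad C=A^{-1}+H^{-1}.$$

As KASN's protocol requires, the prescribed designs $V^s_{b,\tau}$ and $H$ are assumed invertible. The test statistic is

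$$z=C^{-1/2}(\theta_{a,\tau}+\varepsilon^\theta-\theta^c),\qquad \theta^c=H^{-1}(\hat B^c_{a,\tau}-\hat B^c_{a,\tau'}).$$

With $\varphi$ the standard normal density, the penalty is

$$P_{a,\tau}=\frac1d\sum_{i=1}^d h(z_i)-\frac1c,\qquad h=\frac g\varphi,\qquad g(y)=\frac{|y|}{(1+y^2)^{1+c}}.$$

Note that $h\ge0$ and $\int_{\mathbb R}g=1/c$.

## 4 Results and Discussion

Call a strategy of $a$ *regular* if, against honest opponents, the event times and all the quantities $A,W,H,\varepsilon^\theta$ are non-random, and each $W$ is invertible.

**Theorem 1 (Equilibrium of honesty).** *Suppose the principal follows MonPen and every agent other than $a$ follows LsHon.*

*(a) Under the flat prior, honesty has expected penalty zero and is strictly preferred to every deviation. Hence the honest profile is a strict Nash equilibrium.*

*(b) At every fixed $\theta^*$, honesty, if regular, has expected penalty zero and finite expected cost. Every regular deviation has infinite expected cost.*

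Part (b) is the conclusion that KASN's fixed-design calculation supports. Non-randomness is automatic at the first event but restrictive afterwards. Part (a) needs no regularity. At a fixed parameter, neither half of regularity can be dropped.

**Theorem 2 (Failure at a fixed parameter).** *Let $0<c<1/2$.*

*(a) There is an instance with $M=d=2$, $T=4$ and invertible designs in which one constant bias strictly lowers an agent's expected cost at every $\theta^*$ with $\|\theta^*\|\le1$.*

*(b) There is an instance with one event in which free-riding with a non-random singular design strictly lowers an agent's expected cost at $\theta^*=0$.*

This range includes the value $c_2=0.1$ used in KASN's experiments.

### 4.1 Proof sketches

**Theorem 1.** If $W$ is invertible, $z$ is conditionally Gaussian with covariance at least $I$. Each coordinate then has a convex log-likelihood ratio against $\mathcal N(0,1)$. Unless that ratio is constant, it overwhelms the polynomial tail of $g$. If $W$ is singular, the agent must guess a component of $\bar\theta$, which costs order $\rho^2$ or more.

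**Theorem 2.** In (a), the choice of arms suppresses one tail of each coordinate of $z$, and a small bias moves the statistic towards that tail. In (b), collecting no information lowers the variance of the report.

The full proofs are in Appendices A and B, and limitations are discussed in Appendix C.

## 5 Conclusion

The equilibrium follows from one Gaussian law and one integral. The law holds for reward-dependent designs under the flat prior, and for non-random designs at a fixed parameter. An unrestricted guarantee at each fixed parameter would require a change to the mechanism.

# Supplementary Materials

## A Proof of Theorem 1

Fix one of the finitely many pairs $\tau'<\tau$, and restrict to outcomes in which these are consecutive event times. The samples up to $\tau'$ decide whether this happens.

For an honest agent $b$, equation (3) undoes equation (2), whatever $\hat B^c_{b,\tau'}$ may be. So $\hat B^s_b=B^s_b$ at every event. Consequently:

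- $\theta_{a,\tau}$ is the least squares estimate from the set $\mathcal I$ of $a$'s samples up to $\tau$ and the others' samples up to $\tau'$. Its design is $W$.
- $\theta^c$ is the least squares estimate from the disjoint set $\mathcal J$ of the others' samples in $(\tau',\tau]$. Its design is $H$.

**Step 1: the estimation errors.** Suppose $W$ is invertible, and write

$$U=\theta_{a,\tau}-\theta^*=W^{-1}\sum_{\mathcal I}x\eta,\qquad U'=\theta^c-\theta^*=H^{-1}\sum_{\mathcal J}x\eta.$$

We claim that, given $(A,W,H,\varepsilon^\theta)$,

$$U\sim\mathcal N(0,W^{-1})\ \text{ and }\ U'\sim\mathcal N(0,H^{-1})\ \text{ are independent.} \tag{4}$$

*Non-random designs.* Fix $\theta^*$ and vectors $u,v$. Then $u^\top U+v^\top U'=\sum_j w_j\eta_j$, where each $w_j$ is determined before $\eta_j$ is drawn and $\sum_jw_j^2=u^\top W^{-1}u+v^\top H^{-1}v$. Integrating out the noises from last to first gives

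$$\mathbb E\exp\Big(\sum_jw_j\eta_j-\tfrac12\sum_jw_j^2\Big)=1.$$

This identifies the moment generating function and proves (4) for part (b). It also covers the first event in part (a). There, conditioning on $\|\bar\theta\|=\|\theta^*+U'\|\le\rho$ leaves the law of $(U,U')$ unchanged, because the admissible $\theta^*$ have the same volume for every $U'$.

*Later events in part (a).* Condition on the samples in $\mathcal I$. They determine $A,W,H,\varepsilon^\theta,\bar\theta$ and the arms in $\mathcal J$. Each arm in $\mathcal I$ is a function of earlier samples in $\mathcal I$, so the conditional density of $\theta^*$ is proportional to

$$\exp\Big(-\tfrac12\sum_{\mathcal I}(y-\langle\theta^*,x\rangle)^2\Big)\ \propto\ \exp\big(-\tfrac12U^\top WU\big).$$

The noise in $\mathcal J$ is independent of $\theta^*$ and of these samples. This proves (4).

**Step 2: the expected penalty.** By (4), $z$ is conditionally $\mathcal N(\mu,\Sigma)$, with

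$$\mu=C^{-1/2}\varepsilon^\theta,\qquad \Sigma-I=C^{-1/2}(W^{-1}-A^{-1})C^{-1/2}\succeq0,$$

where the inequality uses $0\prec W\preceq A$. Thus every $\Sigma_{ii}\ge1$. A positive semidefinite matrix with zero diagonal is zero, so all coordinates of $z$ are standard normal exactly when $\varepsilon^\theta=0$ and $\varepsilon^V=0$.

The density of $z_i$ is $\varphi e^{\ell}$, where

$$\ell(y)=\tfrac12\big(1-1/\Sigma_{ii}\big)y^2+(\mu_i/\Sigma_{ii})\,y+\text{const}.$$

Hence the conditional mean of $h(z_i)$ is $\int g\,e^\ell$. If $z_i$ is standard normal, this equals $\int g=1/c$. Otherwise $\ell$ is convex and nonconstant, so it grows at least linearly along a half-line. Since $g$ decays only polynomially, the integral is then $+\infty$.

The conditional expected penalty is therefore $0$ if $(\varepsilon^\theta,\varepsilon^V)=0$, and $+\infty$ otherwise.

**Step 3: comparing costs.** Honesty has expected penalty zero. By (1), its expected cost is finite, and is $O(\rho)$ in part (a).

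Regret is nonnegative, and each of the at most $T$ penalties is at least $-1/c$. So a deviation whose matrices $W$ are invertible has infinite expected cost. In part (a) this holds once $\rho$ is large enough for the deviation to have positive probability. This proves (b), and leaves only singular $W$ in (a).

After the first event, $W\succeq V^c_{a,\tau'}\succ0$. A singular $W$ thus occurs only at the first event, where $W,C,\varepsilon^\theta$ are constant and $\theta^c=\bar\theta$. Take a unit vector $v\in\ker W$. By (2), $v^\top\theta_{a,\tau}=0$, so

$$v^\top C^{1/2}z=v^\top(\varepsilon^\theta-\bar\theta).$$

Since $\bar\theta$ is uniform on a ball of radius $\rho$, we get $\mathbb E_\rho\|z\|^2=\Omega(\rho^2)$. The function $h(y)/y^2$ is positive and continuous for $y\ne0$ and tends to infinity at $0$ and $\pm\infty$, so it has a positive lower bound. The deviation therefore costs $\Omega(\rho^2)$, against $O(\rho)$ for honesty. ∎

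## B Proof of Theorem 2

### B.1 Reward-dependent designs

**The instance.** Take $M=d=2$, $T=4$, $\lambda=6$, $c_1=1/2$, and

$$\mathcal X_1=\{e_1,e_2/2\},\quad \mathcal X_2=\{e_1/2,e_2\},\quad \mathcal X_3=\{(4,\pm3)/5\},\quad \mathcal X_4=\{(3,\pm4)/5\}.$$

The initial confidence set is a disc about the origin, so both agents play $e_1$ and then $e_2$. The principal's determinant moves from $36$ to $48$ to $64$. The threshold is $54$, so the first event is at time $2$.

Let $S=\sum x\eta\sim\mathcal N(0,2I)$, summed over these four samples. The new confidence set is a disc about $(2\theta^*+S)/8$. For $\omega=\pm1$, let

$$\mathcal E_\omega=\{\omega(2\theta_2^*+S_2)>0\}.$$

On $\mathcal E_\omega$, both agents play $(4,3\omega)/5$ and then $(3,4\omega)/5$. The design $D$ of these two arms has eigenvectors $(1,\omega)$ and $(1,-\omega)$, with eigenvalues $49/25$ and $1/25$. The determinant moves to $80$ and then to $11.92\cdot8.08>96$, so the second event is at time $4$. There,

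$$A=W=2I+D,\qquad H=D.$$

Let agent $a$ be honest except for a bias $-se_1$, with $s>0$, at time $4$. This changes neither his regret nor his first penalty, and both have finite expectation.

**The statistic.** Fix $\omega$. Let $\xi,\xi'$ be the two agents' sums $\sum x\eta$ over times $3,4$, computed with the arms of sign $\omega$ whether or not $\mathcal E_\omega$ occurs. Then $S,\xi,\xi'$ are independent Gaussians, and

$$z^\omega=C^{-1/2}\big(A^{-1}(S+\xi)-D^{-1}\xi'\big)\sim\mathcal N(0,I),\qquad \operatorname{Cov}(z^\omega,S)=2C^{-1/2}A^{-1}.$$

On $\mathcal E_\omega$, the principal's statistic is $z^\omega-sC^{-1/2}e_1$.

An eigenvalue $x$ of $D$ gives the matrices $C^{-1/2}$ and $C^{-1/2}A^{-1}$ the squared eigenvalues

$$\frac{x(x+2)}{2x+2}\qquad\text{and}\qquad\frac{x}{(x+2)(2x+2)}.$$

These exceed $1$ and $0.08$ at $x=49/25$, and are below $0.04$ and $0.01$ at $x=1/25$. So each matrix has the form $\begin{pmatrix}p&\omega q\\ \omega q&p\end{pmatrix}$ with $p,q>0$.

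Let $Y$ be either $z_1^\omega$ or $\omega z_2^\omega$. By this sign pattern, the bias replaces $Y$ with $Y-r$, where $r$ is a fixed positive multiple of $s$. Also, $Y$ is positively correlated with $\omega S_2$, and the correlation is below one because of $\xi'$. With $\Phi$ the normal distribution function, it follows that

$$\mathbb P(\mathcal E_\omega\mid Y=y)=\Phi(\kappa y+\nu),$$

where $\kappa>0$ does not depend on $\theta^*$ and $\nu$ is bounded over $\|\theta^*\|\le1$.

**The gain.** Since $h$ is even, the expected second penalty is $-1/c$ plus half the sum, over the four pairs $(\omega,Y)$, of

$$F(r)=\mathbb E\big[h(Y-r)\mathbf 1_{\mathcal E_\omega}\big]=\int g(y)\psi(y,r)\,dy,\qquad \psi(y,r)=e^{-ry-r^2/2}\,\Phi(\kappa(y+r)+\nu).$$

We have $F(0)\le1/c$. It suffices to show that $F(r)<F(0)$ for all small $r>0$, uniformly over bounded $\nu$.

Writing $w=\kappa(y+r)+\nu$, we have

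$$\partial_r\psi=e^{-ry-r^2/2}\big[\kappa\varphi(w)-(y+r)\Phi(w)\big]\le K\qquad(y\in\mathbb R,\ 0\le r\le1)$$

for a uniform constant $K$. Indeed, for $y\ge0$ the derivative is at most $\kappa$. For $y<0$ it is at most $e^{|y|}[\kappa\varphi(w)+|y|\Phi(w)]$, which is bounded by Gaussian decay.

Thus $\psi(y,r)-\psi(y,0)\le Kr$ for all $y$. For small $r$ and $y\ge1/r$, this difference is below $-1/2$, since $\psi(y,r)\le1/e$ and $\psi(y,0)\ge0.9$. Therefore

$$F(r)-F(0)\le\frac{Kr}{c}-\frac12\int_{1/r}^\infty g=\frac{Kr}{c}-\frac{r^{2c}}{4c\,(1+r^2)^c}.$$

This is negative for small $r$, because $2c<1$. ∎

### B.2 Singular designs

Take $M=2$, $d=T=\lambda=c_1=1$, $\mathcal X_1=\{0,1\}$ and $\theta^*=0$. Every arm has zero regret. LsHon plays $1$, and an event occurs with $A=H=1$. Honesty gives $z\sim\mathcal N(0,1)$.

An agent who plays $0$ has $\varepsilon^V=-1$ and $W=0$. By (2) he reports $0$, so $z=-\theta^c/\sqrt2\sim\mathcal N(0,1/2)$. The function $h$ is strictly increasing in $|y|$, since for $y>0$

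$$(\log h)'(y)=\frac{1-2cy^2+y^4}{y(1+y^2)}>0.$$

Hence the free-rider's expected penalty is strictly smaller. ∎

## C Limitations

**Limitations of Results.** The flat prior and its normalization are modelling choices, and the threshold for $\rho$ may depend on the deviation. Theorem 1(a) does not extend to agents who exploit the bound $\|\theta^*\|\le1$, which KASN impose for their regret analysis. By Theorem 2(a), the equilibrium can fail for every belief supported on that ball. We do not address KASN's regret bound or their classification of equilibria.

**Limitations of Setting.** The deviations are those KASN set out to deter: under-exploration and additive bias. Their game omits changes of play that leave every design at every event unchanged, such as changes after the last event.

Deviations with $\varepsilon^V\not\preceq0$ are not covered either, since they can push a coordinate's variance below one. Then $\ell$ is a strictly concave quadratic, and $\int ge^\ell$ is finite whatever the mean, contrary to KASN's Claim 15.
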